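# RQFF: Fourier Features with the Optimal Error Exponent for Gaussian Process Regression with Derivatives

Claude

*Autonomous unpublished manuscript*

## Abstract

Quadrature Fourier features give deterministic guarantees for scalable Gaussian process regression with derivative observations. For the RBF kernel with lengthscale $l$, however, the Gauss–Hermite bounds of Angelis et al. (2020) need order $l^{-2}$ features before they begin to decay. We construct Fourier features from a rational Gauss rule and prove two optimality results on an interval. First, for every stationary kernel, Fourier features with positive weights match the best expansion of the same rank, of any form, up to a factor polynomial in the rank. Each order of observed derivative costs one extra feature. Second, for the RBF kernel we determine the optimal error up to polynomial factors, uniformly in the lengthscale. Its exponent is given by complete elliptic integrals. The bounds carry over to the posterior and to the ODIN objective for ODE parameter inference.

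## 1. Introduction

Exact Gaussian process (GP) regression with $N$ observations costs $\mathcal O(N^3)$ operations. Replacing the kernel by an inner product of $M$ features lowers this to $\mathcal O(NM^2+M^3)$. Fourier features (Rahimi and Recht, 2008) are a natural choice when derivatives are observed, because they are easy to differentiate and keep the prior stationary. We ask how many are needed for a given accuracy, and whether other features could do better.

**Quadrature features for the RBF kernel.** Mutný and Krause (2018) choose frequencies by Gauss–Hermite quadrature and bound the error on $[0,1]$ by a multiple of $(e/(4l^2M))^M$. The main theorem of Angelis et al. (2020) extends this rate to the first two kernel derivatives. The same rule underlies the cosine sums of Derevianko and Plonka (2023) and Plonka et al. (2026). Alternatives include Gauss–Legendre rules (Shustin and Avron, 2021) and trigonometric rules (Li et al., 2023). For short lengthscales, the best explicit guarantee we know is for the equispaced grids of Barnett et al. (2023). They reach accuracy $e^{-L}$, without derivatives, using about $\sqrt{2L}/(\pi l)+2L/\pi$ features.

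For a fixed lengthscale, the limits of approximation are described by Widom (1964) and Karvonen (2022). Those results are not uniform in $l$. For the related problem of approximating the exponential by polynomials, Aggarwal and Alman (2022) find the optimal degree in all parameter regimes.

**Fourier features versus arbitrary features.** Beylkin and Monzón (2002) build quadratures for exponentials from eigenvectors of a Toeplitz matrix, with accuracy governed by the chosen eigenvalue. This suggests that Fourier features can compete with eigenfunctions. Osipov and Rokhlin (2012) analyze such rules for a flat spectrum. For general positive semidefinite Toeplitz matrices, Kapralov et al. (2022) obtain Toeplitz approximations within a factor $1+\epsilon$ of optimal. Their rank grows by logarithmic factors and by $1/\epsilon$, and their bound has an additive term. We know of no earlier general bound that keeps the rank, has positive weights and has no additive term.

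**Contributions:** In this paper, we

- introduce rational quadrature Fourier features (RQFF), with an error bound for all derivative orders,
- prove that they are optimal among all features, up to a polynomial factor, for every stationary kernel,
- find the exact error exponent for the RBF kernel, with a lower bound valid for arbitrary features,
- transfer this exponent to GP regression with derivatives and to ODIN (Wenk et al., 2020).

All proofs are in the appendix.

## 2. Background

### 2.1 Feature Expansions and Their Errors

By Bochner's theorem, a real continuous stationary kernel has the form $k(x-y)=\int e^{i\omega(x-y)}d\mu(\omega)$ with $\mu$ finite, positive and symmetric. Fix a scale $l>0$ and an integer $s\ge0$, and assume that
$$d\mu_s(\omega):=(1+l^2\omega^2)^s\,d\mu(\omega)$$
is finite. We measure errors by
$$\|h\|_s:=\max_{0\le i,j\le s}\ \sup_{x,y\in[0,1]} l^{i+j}\,|\partial_x^i\partial_y^jh(x,y)|.$$
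Angelis et al. (2020) treat $s=1$. We compare two optimal errors.

- $\mathcal E_{M,s}$ is the infimum of $\|k-\tilde k\|_s$ over **all** $\tilde k(x,y)=\sum_{j=1}^Mf_j(x)g_j(y)$ with $f_j,g_j\in C^s[0,1]$.
- $\mathcal F_{M,s}$ is the infimum over **Fourier** expansions $\tilde k(x,y)=\int e^{i\omega(x-y)}d\nu(\omega)$, where $\nu$ is positive and symmetric with at most $M$ atoms.

A pair of atoms $\pm\omega$, each of weight $w$, gives the real features $\sqrt{2w}\cos\omega x$ and $\sqrt{2w}\sin\omega x$. An atom at zero gives a constant feature. So $M$ counts real features, and $\mathcal E_{M,0}\le\mathcal E_{M,s}\le\mathcal F_{M,s}$.

Let $k_s$ be the kernel with spectral measure $\mu_s$. Write $\lambda_1\ge\lambda_2\ge\dots$ for the eigenvalues of its integral operator on $L^2[0,1]$, and put $\tau_{M,s}:=\sum_{j>M}\lambda_j$.

### 2.2 Gaussian Process Regression with Derivatives

At $N$ points of $[0,1]$ we observe values $\mathbf y$ and derivatives $\mathbf F$, with noise variances $\sigma^2$ and $\gamma$. Let $\Gamma$ be the $2N\times2N$ covariance matrix of $\mathbf d=(\mathbf y,\mathbf F)$, including noise. Suppose a target has prior variance $v_0$ and covariance vector $v$ with $\mathbf d$. Its posterior mean is $v^T\Gamma^{-1}\mathbf d$, and its posterior variance is $v_0-v^T\Gamma^{-1}v$.

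We write $e_{\rm tot}$ for the largest change in either quantity when $\tilde k$ replaces $k$, over all targets $x(t)$ and $x'(t)$ with $t\in[0,1]$.

### 2.3 Parameter Inference for ODEs

ODIN fits the parameters of $\dot x=f(x,\theta)$ by minimizing
$$\mathcal R(\mathbf x,\theta)=\mathbf z^T\Gamma_\lambda^{-1}\mathbf z+\sigma^{-2}\|\mathbf x-\mathbf y\|^2,\qquad \mathbf z=(\mathbf x,f(\mathbf x,\theta)).$$
Here $\Gamma_\lambda$ is $\Gamma$ with a jitter $\lambda>0$ in place of $\sigma^2$. Block inversion gives the three-term form analyzed by Angelis et al. (2020). We write $\tilde{\mathcal R}$ for the objective built from $\tilde k$.

## 3. Rational QFF for Derivative Information

Start from a symmetric set $Z=\{z_1,\dots,z_n\}\subset\mathbb R$ of *pilot frequencies*.

1. Solve the $n\times n$ Gram system for the function $g(t)=\sum_jc_je^{-iz_jt}$ such that
$$G(\omega):=1-\int_0^1g(t)e^{i\omega t}dt$$
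vanishes on $Z$.
2. Form
$$q(\omega)=\prod_j(\omega-z_j),\qquad a(\omega)=1+\sum_j\frac{c_j}{i(\omega-z_j)},\qquad A=qa.$$
The polynomial $A$ has degree $n$ and, by Lemma 11, no real zeros.
3. Take the $(n+s)$-point Gauss rule $(\omega_j,w_j)$ of the measure $d\mu/|A|^2$, and set
$$\nu=\sum_jw_j|A(\omega_j)|^2\delta_{\omega_j}.$$

The function $G$ is a continuous analogue of the minimum-norm filter of Kumaresan and Tufts (1983). Step 3 is classical rational Gauss quadrature (Gautschi, 2004). What is new is the choice of denominator and the resulting bound.

**Proposition 1.** *Suppose $\mu$ has more than $n+s$ support points. Then $\nu$ is positive and symmetric, and its kernel satisfies*
$$\|k-\tilde k\|_s\le10(n+1)^2\int|G|^2d\mu_s.$$

Here $G(\omega)$ is a residual from approximating $e^{i\omega t}$ by the pilot exponentials. The kernel error is quadratic in this residual, as it is for a truncated eigenfunction expansion.

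## 4. Theoretical Results

### 4.1 Near-Optimal Kernel Approximation Errors

**Theorem 2.** *For every kernel as in Section 2.1 and every $M\ge1$,*
$$\mathcal F_{M+s,s}\ \le\ 31(M+2)^7\,\tau_{M,s}\ \le\ 31\cdot4^s(M+2)^9\,\mathcal E_{M,s}.$$

The constants do not depend on the kernel or on $l$. Any exponential rate that some feature expansion achieves is therefore also achieved by Fourier features.

### 4.2 The Exact Exponent for the RBF Kernel

From now on, $k(r)=\rho\,e^{-r^2/(2l^2)}$. For a modulus $\kappa\in(0,1)$, let $K,E$ be the complete elliptic integrals of the first and second kind. Let $K',E'$ be those of modulus $\sqrt{1-\kappa^2}$. Define
$$J(M,l):=\sup_{0<\kappa<1}\left\{\frac{\pi MK'}{K}-\frac{\pi^2}{8l^2K(K-E)}\right\}.\tag{1}$$

**Theorem 3.** *For every $s\ge0$ there is a constant $C_s$ such that, for all $M\ge1$ and $l>0$, with $B=M+l+1$,*
$$\rho\,B^{-C_s}e^{-J(M,l)}\ \le\ \mathcal E_{M,0}\ \le\ \mathcal F_{M,s}\ \le\ \rho\,B^{C_s}e^{-J(M,l)}.$$
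*Apart from cases where $\tilde k=0$ suffices, the upper bound is attained by RQFF with the explicit pilot frequencies of Appendix B.3.*

We have $J(M,l)=l^{-2}\mathcal J(l^2M)$, where $\mathcal J(x):=J(x,1)$.

**Proposition 4.** *The function $\mathcal J$ is convex, with $\mathcal J(0)=0$ and $0\le\mathcal J'(x)\le C\log(2+x)$. For $x>0$, its maximizing modulus is the unique solution of*
$$\frac{\kappa K}{K-E}=\sqrt{1+4x}.\tag{2}$$
*Moreover,*

- *(i) $\mathcal J(x)\ge\frac{\pi^2}8(\sqrt{1+4x}-1)^2$ for all $x\ge0$,*
- *(ii) $\mathcal J(x)\sim\pi^2x^2/2$ as $x\to0$,*
- *(iii) $\mathcal J(x)=x\log(16x/e)+O(1)$ for $x\ge1$.*

Inverting Theorem 3 gives the required number of features, including its leading constant.

**Corollary 5.** *Fix $s$, let $l\le1$, and suppose $L/\log(2/l)\to\infty$. Define $M_0$ by $J(M_0,l)=L$. The least $M$ with $\mathcal F_{M,s}\le\rho e^{-L}$ and the least $M$ with $\mathcal E_{M,0}\le\rho e^{-L}$ both equal $(1+o(1))M_0$. Furthermore,*
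$$M_0\le\frac{\sqrt{2L}}{\pi l}+\frac{2L}{\pi^2}.$$

### 4.3 GPR with Derivatives Bounds

In the next two results, $\tilde k$ is the expansion of Theorem 3 with $s=1$.

**Theorem 6.** *Let $l\le1$ and $0<\epsilon<1$. Put $c=\min(\sigma^2,\gamma)$, $R=\|\mathbf d\|_\infty$ and $\Xi=1+2N(1+R+\rho/l^2)/c$. Then $e_{\rm tot}\le\epsilon$ whenever*
$$J(M,l)\ge\log\frac{4\rho\,\Xi^2}{l^2\epsilon}+C_1\log(M+2).$$
*Conversely, fix any $M$ continuously differentiable features and any $R>0$. Some data set with $N=1$ and $\|\mathbf d\|_\infty=R$ has*
$$e_{\rm tot}\ge\frac{R\rho}{\rho+\sigma^2}(M+2)^{-C_0}e^{-J(M,l)}.$$

So $J$ is also the optimal exponent for the posterior, among features chosen independently of the data.

### 4.4 ODIN Bounds

**Theorem 7.** *Let $l\le1$ and $0<\epsilon<1$. Then $|\mathcal R-\tilde{\mathcal R}|\le\epsilon\,\mathcal R$ for all $\mathbf x$ and $\theta$ whenever*
$$J(M,l)\ge\log\frac{4N\rho}{l^2\min(\lambda,\gamma)\,\epsilon}+C_1\log(M+2).$$

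## 5. Comparison with Earlier Bounds

The table lists the leading-order number of features that each guarantee requires for accuracy $e^{-L}$, in the regime of Corollary 5. A Gauss–Hermite rule of order $m$ is counted as $m$ features, which is its rank.

| Scheme | Features $M$ | At $L=l^{-2}$ |
|---|---|---|
| Gauss–Hermite (Angelis et al., 2020) | $M\log(4l^2M/e)=L$ | $1.39\,l^{-2}$ |
| Equispaced (Barnett et al., 2023) | $\sqrt{2L}/(\pi l)+2L/\pi$ | $1.09\,l^{-2}$ |
| RQFF, optimal among all features | $J(M,l)=L$ | at most $0.66\,l^{-2}$ |

When $l^2L\to0$, the optimal count is asymptotic to $\sqrt{2L}/(\pi l)$, which is $o(l^{-2})$. Our lower bound shows that equispaced grids are already optimal to first order in this regime. When $l^2L$ is of order one, RQFF improves their leading constant. When $l^2L\to\infty$, it improves on them by an unbounded factor.

For fixed $l$, Theorem 3 gives the error $M^{O(1)}(e/(16l^2M))^M$. Up to polynomial factors, this is $4^M$ times smaller than the Gauss–Hermite bound. It agrees with the square of the interpolation rate of Karvonen (2022).

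## 6. Conclusion

On an interval, Fourier features with positive weights are optimal up to polynomial factors, and for the RBF kernel the optimal exponent is (1).

The analysis is one-dimensional and assumes exact arithmetic. The Gram system in Section 3 can be badly conditioned, and we report no experiments. We have not optimized the polynomial factors or evaluated $C_s$, so earlier bounds may be smaller for moderate $M$. For the same reason, Theorem 2 says little about rough kernels. A stable implementation and an extension to several input dimensions remain open.

## Appendix A. Kernel Approximation Error Bounds

In this appendix the kernel is arbitrary, and $\|\cdot\|$ is the $L^2$ norm on an interval of length one. We first collect three known tools. We then prove Proposition 1, choose the pilot frequencies, and deduce Theorem 2.

### A.1 Known tools

**Lemma 8** (Erdélyi, 2016, Theorem 2.3, with a constant due to Denisov). *Let $f$ be a linear combination of $n$ functions $e^{izt}$ with $z\in\mathbb R$. On an interval of length one, $\sup|f|\le\frac{\pi n}2\|f\|$.*

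**Lemma 9** (Gauss quadrature; see Gautschi, 2004). *Consider a positive measure with more than $m$ support points and finite moments up to order $2m$. Its $m$-point Gauss rule has positive weights, is exact up to degree $2m-1$, and is symmetric if the measure is. The rule underestimates the integral of every real polynomial of degree $2m$ with positive leading coefficient.*

For the last claim, subtract a multiple of the squared node polynomial. For $m=0$, the rule is the zero measure.

**Lemma 10** (volume sampling; Deshpande et al., 2006; Belhadji et al., 2020). *Let $v$ be a bounded continuous map from $\mathbb R$ to a Hilbert space. Let $\eta_1\ge\eta_2\ge\dots$ be the eigenvalues of $\int v\otimes v\,d\mu_s$, and suppose at least $m$ are positive. Then there are linearly independent $v(z_1),\dots,v(z_m)$ with*
$$\int\operatorname{dist}\big(v(\omega),\operatorname{span}_jv(z_j)\big)^2d\mu_s(\omega)\le(m+1)\sum_{j>m}\eta_j.$$

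*Proof.* The Gram determinant of $v(z_1),\dots,v(z_m)$ integrates to $m!\,e_m$ against $\mu_s^{\otimes m}$, where $e_m$ is the elementary symmetric function of the $\eta_j$. Appending $v(\omega)$ multiplies this determinant by the squared distance. The determinant-weighted average of the left side is therefore $(m+1)e_{m+1}/e_m$. Splitting off the largest index in each term gives $e_{m+1}\le e_m\sum_{j>m}\eta_j$. ∎

### A.2 Rational approximation residuals

Let $V=\operatorname{span}\{e^{izt}:z\in Z\}$, and let $P$ be the orthogonal projection onto $V$ in $L^2[0,1]$. By construction, $\int_0^1fg=f(0)$ for all $f\in V$. Since $V$ is closed under conjugation, $g$ is real and belongs to $V$. Taking $f=g$ and using Lemma 8 bounds $\|g\|$. We obtain
$$\|g\|\le\frac{\pi n}2,\qquad G(\omega)=\big((1-P)e^{i\omega\,\cdot}\big)(0).\tag{3}$$

**Lemma 11.** *On $\mathbb R$, the polynomial $|A|^2$ is even and positive, and $q^2/|A|^2\le4|G|^2$. For every $r\in[-1,1]$ there is a polynomial $p_r$ of degree at most $2n-1$ such that*
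$$\left|e^{i\omega r}-\frac{p_r(\omega)}{|A(\omega)|^2}\right|\le\frac54(n+1)^2\,\frac{q(\omega)^2}{|A(\omega)|^2}\qquad(\omega\in\mathbb R).\tag{4}$$

*Proof.* Write $F^*(\omega)=\overline{F(\bar\omega)}$. Integration gives
$$G=a-e^{i\omega}b,\qquad b(\omega)=\sum_j\frac{c_je^{-iz_j}}{i(\omega-z_j)}.$$
Hence
$$aa^*-bb^*=Ga^*+e^{i\omega}bG^*.$$
The right side is entire, because $G$ and $G^*$ vanish on $Z$. The left side is rational and tends to 1 at infinity. So both sides equal 1. (Identities of this type are familiar from boundary Nevanlinna–Pick interpolation.)

If some $c_j$ were zero, the right side would vanish at $z_j$. Thus $A(z_j)\ne0$ for all $j$. On $\mathbb R\setminus Z$ we have $|a|^2=1+|b|^2$. So $A\neq0$ there as well, and
$$|G|\ge|a|-|b|=\frac1{|a|+|b|}\ge\frac1{2|a|}.$$
This proves $q^2/|A|^2\le4|G|^2$.

For $\operatorname{Im}\omega>0$,
$$a=1-\int_0^\infty g(t)e^{i\omega t}dt,\qquad a^*=1+\int_0^\infty g(-t)e^{i\omega t}dt.$$
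As $g$ is real, $a^*(\omega)=a(-\omega)$, so $|A|^2$ is even. Multiplying the two formulas gives $aa^*=1+\int_0^\infty h(t)e^{i\omega t}dt$, where
$$h(t)=-g(t)+g(-t)-\int_0^tg(v)g(v-t)\,dv.$$
The function $v\mapsto g(v-t)$ lies in $V$, so $g(-t)=\int_0^1g(v)g(v-t)dv$. Therefore
$$h(t)=-g(t)+\int_t^1g(v)g(v-t)\,dv.$$
For $t\in[0,1]$, this involves only values of $g$ on $[0,1]$. By (3),
$$1+\int_0^1|h|\le1+\|g\|+\tfrac12\|g\|^2\le\tfrac54(n+1)^2.$$

The function $h$ and all its translates are combinations of $e^{-iz_jt}$ and $te^{-iz_jt}$. Hence, for $r\in[0,1]$, we can write $\int_0^\infty h(t+r)e^{i\omega t}dt=p_{-r}/q^2$ with $\deg p_{-r}\le2n-1$. Splitting the integral for $aa^*$ at $t=r$ gives
$$e^{-i\omega r}aa^*-\frac{p_{-r}}{q^2}=e^{-i\omega r}\Big(1+\int_0^rh(t)e^{i\omega t}dt\Big).$$
This identity of meromorphic functions extends to the real line. Multiplying by $q^2/|A|^2$ proves (4) for $-r$. Conjugation gives the other sign. ∎

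**Proof of Proposition 1.** The measure $d\mu/|A|^2$ is symmetric and has finite moments up to order $2(n+s)$, so Lemma 9 applies. We must bound $\int(l\omega)^je^{i\omega r}d(\mu-\nu)$ for $j\le2s$ and $|r|\le1$.

Since $\deg(\omega^jp_r)\le2(n+s)-1$, the measures $\mu$ and $\nu$ give the same integral to $\omega^jp_r/|A|^2$. Also $|l\omega|^j\le(1+l^2\omega^2)^s$. By (4), the error is at most
$$\frac54(n+1)^2\int\frac{(1+l^2\omega^2)^sq^2}{|A|^2}\,d(\mu+\nu).$$
The numerator has degree $2(n+s)$ and positive leading coefficient. By Lemma 9, the $\nu$-integral is at most the $\mu$-integral. By Lemma 11, the latter is at most $4\int|G|^2d\mu_s$. ∎

### A.3 Existence of good pilot frequencies

**Lemma 12.** *If $\mu$ has more than $M$ support points, there is a symmetric $Z$ with $|Z|\le M$ and*
$$\int|G|^2d\mu_s\le3.1\,(M+2)^5\,\tau_{M,s}.$$

*Proof.* Translate the interval to $[-\frac12,\frac12]$. The operator of $k_s$ has rank greater than $M$, so $\tau_{M,s}>0$. It splits into an even and an odd part. These are the operators of Lemma 10 for $v(\omega)=\cos\omega t$ and $v(\omega)=\sin\omega t$. Suppose they contribute $m_+$ and $m_-$ of the $M$ largest eigenvalues.

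- If $m_+\le m_-$, apply Lemma 10 to the cosines with $m=m_+$, and put $Z=\{\pm z_j\}$. If some $z_j$ is zero, first move it slightly. By continuity, this costs at most a factor $1.01$ in the bound.
- If $m_-<m_+$, apply Lemma 10 to the sines with $m=m_-$, and put $Z=\{0,\pm z_j\}$.

In both cases $|Z|\le M$ and $m\le M/2$. Let $f_+=(1-P)\cos\omega t$ and $f_-=(1-P)\sin\omega t$. These functions are real, and are even and odd respectively. Let $f$ be the one to which Lemma 10 was applied, and let $\hat f$ be the other. Then
$$\int\|f\|^2d\mu_s\le1.01\cdot\tfrac{M+2}2\,\tau_{M,s}.\tag{5}$$

It remains to control $\hat f$. The mean-zero antiderivative of $\pm\omega f$, with the appropriate sign, differs from $\hat f$ by an element of $V$. This uses $0\notin Z$ in the first case and $0\in Z$ in the second. Since $\hat f\perp V$, the Poincaré–Wirtinger inequality gives $\|\hat f\|\le|\omega|\,\|f\|/\pi$.

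Next, $V$ is invariant under differentiation. So $f_+'+\omega f_-$ and $f_-'-\omega f_+$ lie in $V$. Integrating $(f_+f_-)'$ yields
$$\omega\big(\|f_+\|^2-\|f_-\|^2\big)=2f_+(\tfrac12)f_-(\tfrac12).$$
Put $\Theta=\pi(M+2)/2$. Each of $f_\pm$ has at most $M+2$ frequencies, so Lemma 8 gives
$$|\omega|\big(\|\hat f\|^2-\|f\|^2\big)\le2\Theta^2\|f\|\,\|\hat f\|\le\frac{2\Theta^2|\omega|}{\pi}\|f\|^2.$$
Thus $\|\hat f\|^2\le(1+2\Theta^2/\pi)\|f\|^2$. This also holds at $\omega=0$, where $\hat f=0$.

By (3) and Lemma 8,
$$|G(\omega)|^2=f_+(-\tfrac12)^2+f_-(-\tfrac12)^2\le\Theta^2\big(2+2\Theta^2/\pi\big)\|f\|^2\le\Theta^4\|f\|^2.$$
Combine this with (5) and $1.01\,\pi^4/32<3.1$. ∎

### A.4 Derivation of the bounds

**Proof of Theorem 2.** If $\mu$ has at most $M+s$ support points, then $\mathcal F_{M+s,s}=0$. Otherwise, the first inequality follows from Proposition 1 and Lemma 12.

For the second inequality we use the maximal-volume argument of Goreinov and Tyrtyshnikov (2001). We may assume $\tau_{M,s}>0$. Let $\tilde k$ have rank at most $M$, and put $\epsilon=\|k-\tilde k\|_s$. The operator $(1+l\partial_x)^s(1+l\partial_y)^s$ maps $k$ to $k_s$. It maps $\tilde k$ to a kernel of rank at most $M$ that is uniformly within $4^s\epsilon$ of $k_s$. Hence every $(M+1)$-point Gram matrix $H$ of $k_s$ satisfies $\lambda_{\min}(H)\le(M+1)4^s\epsilon$.

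Choose $t_1,\dots,t_M\in[0,1]$ maximizing the Gram determinant of $k_s$. Let $S(t_0)$ be the conditional variance at $t_0$ given these points. If $S(t_0)>0$, let $H$ be the Gram matrix of $t_0,\dots,t_M$. By maximality and Cramer's rule, $1/S(t_0)$ is the largest diagonal entry of $H^{-1}$. Therefore
$$\frac1{\lambda_{\min}(H)}\le\operatorname{tr}H^{-1}\le\frac{M+1}{S(t_0)}.$$
It follows that $S\le(M+1)^24^s\epsilon$ everywhere.

The conditional covariance is positive semidefinite and differs from $k_s$ by a kernel of rank $M$. Weyl's inequalities then give $\tau_{M,s}\le\int_0^1S\le(M+1)^24^s\epsilon$. ∎

## Appendix B. The Exponent of the RBF Kernel

We solve an equilibrium problem with an external field and then discretize its measure at midpoint quantiles. This general method is standard (Saff and Totik, 1997). Darrow (2026) uses a similar discretization for sums of decaying exponentials. The elliptic integral formulas we use are in DLMF, §§19.4, 19.5, 19.7 and 19.12.

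### B.1 Properties of the exponent

**Proof of Proposition 4.** Put $\beta=\pi K'/K$ and $\Psi=\pi^2/(8K(K-E))$. As $\kappa$ increases, $\beta$ decreases from $\infty$ to 0, and $\mathcal J(x)=\sup_{\beta>0}(x\beta-\Psi)$. So $\mathcal J$ is convex and $\mathcal J(0)=0$. The differentiation formulas give
$$\frac{d\beta}{d\kappa}=-\frac{\pi^2}{2\kappa(1-\kappa^2)K^2},\qquad\frac{d}{d\kappa}\big[K(K-E)\big]=\frac{\kappa^2K^2-(K-E)^2}{\kappa(1-\kappa^2)}.$$
Consequently,
$$\frac{d\Psi}{d\beta}=\frac14\left(\frac{\kappa^2K^2}{(K-E)^2}-1\right).$$

The ratio $(K-E)/(\kappa K)$ equals $\kappa$ times the mean of $\sin^2\theta$ on $[0,\pi/2]$ under the weight $(1-\kappa^2\sin^2\theta)^{-1/2}$. Raising $\kappa$ multiplies this weight by an increasing function of $\theta$. So the ratio increases strictly from 0 to 1, and it is at most $\kappa$.

This proves (2), together with
$$\kappa\ge(1+4x)^{-1/2}.\tag{6}$$
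It follows that $\mathcal J'(x)=\beta\le2K'=O(\log(2/\kappa))=O(\log(2+x))$.

(i) Let $w=\pi K/(2K')$, which ranges over $(0,\infty)$. Legendre's relation reads $K'(K-E)=E'K-\pi/2$. Cauchy–Schwarz gives $K'E'\ge\pi^2/4$. Hence
$$K(K-E)=\frac{4K'E'}{\pi^2}w^2-w\ge w(w-1).$$
For $w>1$ we get $\mathcal J(x)\ge\frac{\pi^2}8\big(\frac{4x}w-\frac1{w(w-1)}\big)$. Choose $w=y/(y-1)$ with $y=\sqrt{1+4x}$.

(ii) As $x\to0$, we have $\kappa\to1$, $E\to1$, $K'\to\pi/2$ and $1-\kappa^2=o(1/K)$. So (2) gives $x\sim1/(2K)$. Then $x\beta\sim\pi^2x^2$ and $\Psi\sim\pi^2x^2/2$.

(iii) As $\kappa\to0$, we have $e^{-\beta}=\frac{\kappa^2}{16}(1+O(\kappa^2))$ and $K(K-E)=\frac{\pi^2\kappa^2}8(1+O(\kappa^2))$. Thus $\Psi=e^\beta/16+O(1)$ uniformly for $\beta>0$. Now maximize $x\beta-e^\beta/16$. ∎

### B.2 An explicit potential

Fix an even integer $n\ge2$, and let $\kappa$ solve (2) with $x=l^2n$. Put
$$\Omega=\frac{\pi}{2l^2(K-E)},\qquad D=2(1+4l^2n).$$
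From (2), (6) and $K\ge\pi/2$ we get
$$\frac K{K-E}\le1+4l^2n,\qquad\Omega\le l^{-2}+4n.\tag{7}$$

**Lemma 13.** *There is an even, $D$-Lipschitz function $u:\mathbb C\to\mathbb R$ with the following properties.*

- *(a) The function $u(z)-\frac12|\operatorname{Im}z|$ is bounded. On $\mathbb R$ we have $u\le0$, with equality for $|x|\ge\Omega$.*
- *(b) On $\mathbb R$ we have $2u(x)\le l^2x^2/2-J(n,l)$, with equality for $|x|\le\kappa\Omega$.*
- *(c) We have $u(z)=u(0)+\int_0^\infty\log|1-z^2/x^2|\,d\chi(x)$ for an even measure $\chi$ of infinite mass. Its density is at most $D$, and is positive exactly where $|x|<\kappa\Omega$ or $|x|>\Omega$. Moreover, $\chi([-\kappa\Omega,\kappa\Omega])=n$.*

*Proof.* On the upper half-plane, let $S(\zeta)=\sqrt{1-\zeta^2}$ and $W(\zeta)=S(\zeta)\sqrt{\kappa^2-\zeta^2}$, with both roots positive at 0. Then $W=-i|W|$ on $(\kappa,1)$, $W=-|W|$ on $(1,\infty)$, and $W\sim-\zeta^2$ at infinity. We use the integrals
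$$\int_0^\kappa\frac{dx}W=K,\qquad\int_0^\kappa\frac{x^2dx}W=K-E,\qquad\int_\kappa^1\frac{dx}{|W|}=K'.$$
Define
$$\psi(\zeta)=\frac{iW(\zeta)}\pi\int_{-\kappa}^\kappa\frac{x^2}{\zeta^2-x^2}\frac{dx}{W(x)}=\zeta-\frac{iW(\zeta)}\pi\int_{-\kappa}^\kappa\frac{1+S(\zeta)S(x)}{S(\zeta)\,(S(\zeta)+S(x))}\frac{dx}{W(x)}.\tag{8}$$
To obtain the second form, add and subtract $\zeta^2/S(\zeta)$ from $x^2/S(x)$, and use
$$\frac1\pi\int_{-\kappa}^\kappa\frac{dx}{(\zeta^2-x^2)\sqrt{\kappa^2-x^2}}=\frac1{i\zeta\sqrt{\kappa^2-\zeta^2}}.$$
Together, the two forms show that $\psi$ is continuous on the closed half-plane. Also $\psi(-\bar\zeta)=-\overline{\psi(\zeta)}$, and
$$\psi(0)=-\frac{2i\kappa K}\pi,\qquad\psi(\zeta)=-\frac{2i(K-E)}\pi+O(\zeta^{-2})\quad(\zeta\to\infty).$$

*Boundary values.* For real $\xi\ge0$, formula (8) gives three cases.

- If $\xi<\kappa$, then $\operatorname{Re}\psi=\xi$ and $0<-\operatorname{Im}\psi\le4K/\pi$. Here we use $W(\xi)\le S(\xi)^2$.
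- If $\kappa\le\xi\le1$, then $\psi$ is real. The first form gives $\psi\ge0$, and the second gives $\psi\le\xi$.
- If $\xi>1$, then $\operatorname{Re}\psi=0$ and $0<-\operatorname{Im}\psi\le2(K-E)/\pi$. Here we use $|W(\xi)|\le\xi^2-\kappa^2$.

By the maximum principle, $|\psi|\le1+4K/\pi\le6K/\pi$ throughout the half-plane.

*The mass.* Let $m=-\frac1\pi\int_{-\kappa}^\kappa\operatorname{Im}\psi$. On $\mathbb R$, the imaginary part of $\psi^2$ equals $2\xi\operatorname{Im}\psi$ on $[-\kappa,\kappa]$ and vanishes elsewhere. The Schwarz formula gives
$$\psi(\zeta)^2-\psi(\infty)^2=\frac1\pi\int_{-\kappa}^\kappa\frac{2\xi\operatorname{Im}\psi(\xi)}{\xi-\zeta}\,d\xi.$$
Let $\zeta\to0$ along the imaginary axis. With (2), we find
$$m=\frac2{\pi^2}\big(\kappa^2K^2-(K-E)^2\big)=\frac{2n}{l^2\Omega^2}.\tag{9}$$

*The constant.* Let $\Phi(\zeta)=\int_0^\zeta\psi-\gamma_0$, with $\gamma_0\in\mathbb R$ chosen so that $\operatorname{Re}\Phi(1)=0$. Then $\operatorname{Re}\Phi=\xi^2/2-\gamma_0$ on $[0,\kappa]$, $\operatorname{Im}\Phi=-\pi m/2$ on $[\kappa,1]$, and $\operatorname{Re}\Phi=0$ on $[1,\infty)$.

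Integrate $\Phi/W$ around a large upper half-disc. The singularities at $\pm\kappa$ and $\pm1$ are integrable, and the arc contributes $-2(K-E)$ in the limit. Taking real parts gives
$$(K-E)-2\gamma_0K+\pi mK'=2(K-E).$$
By (9), this says $l^2\Omega^2\gamma_0=J(n,l)$.

*The function $u$.* Put $u(z)=\frac12l^2\Omega^2\operatorname{Re}\Phi(z/\Omega)$ for $\operatorname{Im}z\ge0$, and $u(\bar z)=u(z)$. Then $|\nabla u|=\pi|\psi|/(4(K-E))\le D$ by (7). Properties (a) and (b) follow by integrating the expansion of $\psi$ at infinity and its boundary values.

The distributional Laplacian of $u$ is $2\pi\chi$, where $\chi$ lives on $\mathbb R$ and
$$d\chi(x)=\frac{-\operatorname{Im}\psi(x/\Omega)}{4(K-E)}\,dx.\tag{10}$$
This density tends to $1/(2\pi)$ at infinity, and (9) gives the mass $n$. The integral in (c) has the same Laplacian as $u$ and is $O(|z|)$. Their difference is therefore harmonic, even and of at most linear growth. So it is constant. ∎

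### B.3 Discretization of the potential

Define $x_j>0$ by $\chi([0,x_j])=j-\frac12$ for $j\ge1$, and let $X=\{\pm x_j\}$. **The pilot frequencies are the $n$ points $Z=X\cap[-\kappa\Omega,\kappa\Omega]$.** All other points of $X$ satisfy $|x|>\Omega$.

Put $\delta=1/(2D)$. The points of $X$ are $2\delta$-separated. Since $n$ is even, they lie at distance at least $\delta$ from $0$, $\pm\kappa\Omega$ and $\pm\Omega$. Define
$$\Pi(z)=e^{u(0)}\prod_j\Big(1-\frac{z^2}{x_j^2}\Big),\qquad d(z)=\min\Big(1,\frac{\operatorname{dist}(z,X)}\delta\Big).$$

**Lemma 14.** *There is an absolute integer $p$ such that, for all $z\in\mathbb C$,*
$$(2+|z|/\delta)^{-p}\,d(z)e^{u(z)}\le|\Pi(z)|\le(2+|z|/\delta)^p\,d(z)e^{u(z)}.$$

*Proof.* Write $|w|_\delta=\max(|w|,\delta)$, and set
$$\ell(x)=\log\frac{|x-z|_\delta\,|x+z|_\delta}{|x|_\delta^2}.$$
At most one point of $X$ is closer than $\delta$ to $z$. Hence $\log|\Pi(z)|=u(0)+\sum_j\ell(x_j)+\log d(z)$.

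Truncating one logarithm changes its $\chi$-integral by at most $2D\delta=1$. So $u(z)=u(0)+\int_0^\infty\ell\,d\chi+O(1)$.

The counting function of the $x_j$ differs from $\chi([0,x])$ by at most $\frac12$, and $\ell(\infty)=0$. Integration by parts bounds $|\sum_j\ell(x_j)-\int_0^\infty\ell\,d\chi|$ by half the total variation of $\ell$.

On $[0,2|z|+2\delta]$, each logarithm in $\ell$ has at most two monotone pieces, so the variation there is $O(\log(2+|z|/\delta))$. Beyond that interval, $|\ell'(x)|\le3|z|^2/x^3$, which contributes $O(1)$. ∎

### B.4 Derivation of the bounds

**Proof of Theorem 3.** Write $U\lesssim U'$ for $U\le B^CU'$, with $C$ depending only on $s$. The spectral measure is
$$d\mu=\rho\,l(2\pi)^{-1/2}e^{-l^2\omega^2/2}d\omega.$$
Assume first that $l\ge1/M$. We will use values of $n$ with $|n-M|\le s+p+2$. For these, (7) and Proposition 4 give
$$n,\ l^{-1},\ \Omega,\ \delta^{-1},\ J(n,l)\lesssim1,\qquad e^{|J(n,l)-J(M,l)|}\lesssim1.$$

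*Upper bound.* If $M\le s+1$, then $e^{J(M,l)}\lesssim1$ and $\|k\|_s\lesssim\rho$, so $\tilde k=0$ suffices. Otherwise, let $n$ be the largest even integer with $n\le M-s$, and take $Z$ from Appendix B.3.

By (3), the function $F(z)=e^{-iz/2}G(z)/(1+\pi n/2)$ satisfies $|F(z)|\le e^{|\operatorname{Im}z|/2}$. It vanishes on $Z$. Remove from the plane the open discs of radius $\delta/2$ around $\Omega$ and around the points of $X\setminus Z$. On the remaining set,
$$H(z)=\frac{F(z)}{\Pi(z)(z-\Omega)^{p+1}}$$
is holomorphic. It tends to zero at infinity by Lemmas 13(a) and 14.

On the boundary circles we have $d\ge\frac12$, $u\ge-\frac14$, $|F|\le2$ and $|z-\Omega|\ge\delta/2$. Lemma 14 gives $|H|\lesssim1$ there. The maximum principle extends this bound to the whole set.

For real $|x|\le\Omega-\delta/2$, we conclude that $|F(x)|\lesssim|\Pi(x)|\lesssim e^{u(x)}$. For all other real $x$, we have $u(x)\ge-\frac14$ and $|F(x)|\le1$. So $|G|\lesssim e^u$ on $\mathbb R$. Lemma 13(a) and (b) then give
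$$\int|G|^2d\mu_s\lesssim\rho\int(1+v^2)^s\min\big(e^{-J(n,l)},e^{-v^2/2}\big)\,dv\lesssim\rho\,e^{-J(M,l)}.$$
Proposition 1 completes the upper bound.

*Lower bound.* Take the even $n\in\{M+p+1,M+p+2\}$, and fix $Y\subset Z$ with $|Y|=p$. For a complex vector $c$ indexed by $Z\setminus Y$, define the entire function
$$F_c(z)=\frac{\Pi(z)}{\prod_{y\in Y}(z-y)}\sum_{x\in Z\setminus Y}\frac{c_x}{z-x}.$$
These functions form a space of dimension at least $M+1$. Normalize so that $\max_x|c_x|=1$.

Each term has $p+1$ distinct points of $Z$ in its denominator. By Lemmas 13(a) and 14, $F_c$ has exponential type at most $\frac12$, and $|F_c(\omega)|\lesssim(1+|\omega|)^{-1}$ on $\mathbb R$. The Paley–Wiener theorem gives
$$F_c(\omega)=\int_{-1/2}^{1/2}f_c(t)e^{i\omega t}dt,\qquad\|f_c\|\lesssim1.$$

Choose $x$ with $|c_x|=1$, and let $0<|\omega-x|\le\delta/(2n)$. Then $|\omega|\le\kappa\Omega$, and the sum in $F_c(\omega)$ has modulus at least
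$$\frac1{|\omega-x|}-\frac n\delta\ge\frac1{2|\omega-x|}.$$
Lemma 14 gives $|F_c(\omega)|\gtrsim e^{u(\omega)}$. By the equality in Lemma 13(b),
$$\iint k(t-t')f_c(t)\overline{f_c(t')}\,dt\,dt'=\int|F_c|^2d\mu\gtrsim\rho\,e^{-J(M,l)}\|f_c\|^2.$$
By the min–max principle, the $(M+1)$-st eigenvalue of $k$ on a unit interval is $\gtrsim\rho e^{-J(M,l)}$. Every kernel of rank at most $M$ has at least this error in operator norm, and hence in the uniform norm.

*Very short lengthscales.* Let $l<1/M$. By (1) and Proposition 4(ii),
$$0\le J(M,l)\le J(M,1/M)=M^2\mathcal J(1/M)=O(1).$$
So $\tilde k=0$ gives the upper bound. Restricting to $[0,lM]^2$ and rescaling shows that $\mathcal E_{M,0}$ is at least its value at lengthscale $1/M$. That value is $\gtrsim\rho$ by the case already proved. ∎

**Proof of Corollary 5.** The bound on $M_0$ is a rearrangement of Proposition 4(i). It implies $\log(M_0+2)=o(L)$. Also $M_0\to\infty$, since $L\le J(M_0,1)$. For fixed $\eta\in(0,1)$, convexity and $J(0,l)=0$ give
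$$J((1+\eta)M_0,l)\ge(1+\eta)L,\qquad J((1-\eta)M_0,l)\le(1-\eta)L.$$
Apply Theorem 3 and let $\eta\to0$. ∎

## Appendix C. Posterior and Risk Approximation Error Bounds

Tildes mark quantities built from $\tilde k$. For $l\le1$, Theorem 3 bounds the error of every covariance between values and first derivatives by
$$\eta:=\rho\,l^{-2}(M+2)^{C_1}e^{-J(M,l)}.$$

**Proof of Theorem 6.** The hypothesis says $\eta\le\epsilon/(4\Xi^2)$. Since the quadrature weights are positive, both $\Gamma$ and $\tilde\Gamma$ dominate $cI$.

Let $\alpha=\Gamma^{-1}v$. Then $c\,\alpha^T\alpha\le\alpha^T\Gamma\alpha\le v_0\le\rho/l^2$. Hence $T:=1+\sum_i|\alpha_i|$ satisfies $T^2\le2\Xi$. The vector $w=\tilde v-\tilde\Gamma\alpha$ has entries of modulus at most $\eta T$. The two posterior means differ by
$$|w^T\tilde\Gamma^{-1}\mathbf d|\le2NR\,\eta T/c\le\epsilon.$$

For the variances, let $Q=\tilde v_0-2\tilde v^T\alpha+\alpha^T\tilde\Gamma\alpha$. This differs from the exact variance by at most $\eta T^2$. It exceeds the approximate variance by
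$$w^T\tilde\Gamma^{-1}w\le2N\eta^2T^2/c\le\eta T^2.$$
So the variances differ by at most $4\eta\,\Xi\le\epsilon$.

For the converse, observe the value $R$ and the derivative $0$ at one point $t_1$. Since $k'(0)=0$, the exact mean at $t$ is $R\,k(t-t_1)/(\rho+\sigma^2)$. The approximate mean is a combination of the $M$ features, with coefficients continuous in $t_1$. As a function of $(t,t_1)$, it has rank at most $M$. Its error is therefore at least $R\,\mathcal E_{M,0}/(\rho+\sigma^2)$ at some $(t,t_1)$, and Theorem 3 applies. ∎

**Proof of Theorem 7.** The hypothesis bounds the spectral norm of $\tilde\Gamma_\lambda-\Gamma_\lambda$ by $2N\eta\le\frac\epsilon2\min(\lambda,\gamma)$. Hence
$$(1-\tfrac\epsilon2)\Gamma_\lambda\preceq\tilde\Gamma_\lambda\preceq(1+\tfrac\epsilon2)\Gamma_\lambda.$$
Inverting gives $(1-\epsilon)\Gamma_\lambda^{-1}\preceq\tilde\Gamma_\lambda^{-1}\preceq(1+\epsilon)\Gamma_\lambda^{-1}$. The second term of $\mathcal R$ is nonnegative and does not depend on the kernel, so the claim follows. ∎
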